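# A Simple Approximation Scheme for Many-to-Many QoS Partition

Claude

*Autonomous unpublished manuscript*

***Abstract*— We revisit the problem of dividing a delay bound $D$ among the $n$ links of a multicast tree, at minimum cost, when the bound must hold between every two nodes. Delays are integers, and the cost of a link is a non-increasing function of its delay. Lorenz, Orda and Raz showed that a solution which meets the bound and costs at most $1+\epsilon$ times the optimum can be found in $O(n((n/\epsilon)^2+\log^2D))$ time.**

**We give a short, self-contained proof of this theorem. It consists of a bisection and one run of a dynamic program, and never needs a tight estimate of the optimum. For $0<\epsilon\le1$, with arithmetic operations and cost evaluations counted as unit steps, the running time is $O((n/\epsilon)^2\log^4n+(n^2/\epsilon)\log D)$, which is within the earlier bound. We also give a short proof of their linear-time result for real delays and costs $A_l/d^\theta+C_l$, where $A_l,\theta>0$.**

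## I. Introduction

Suppose that three players of an online game are attached to a hub, and that any two must be within 100 msec of each other. Two of the links sell a 50 msec guarantee for 2 units and a 30 msec guarantee for 3. The third sells 70 msec for 2 units and 50 msec for 9. Giving every link half of the budget costs 13, whereas the allocation $(30,30,70)$ costs 8. Finding the cheapest allocation on an arbitrary tree is the many-to-many QoS partition problem.

The problem was studied by Lorenz, Orda and Raz [1], following work on paths and one-to-many trees [2]. It is NP-hard, and the main result of [1], its Theorem 3, is the approximation scheme quoted above. The argument, parts of which are only outlined there, has four stages:

1. A dynamic program solves the problem exactly when the costs are small integers.
2. Costs are rounded, which requires knowing the optimum up to a constant factor.
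3. Threshold tests, guided by the selection algorithm of [3], locate the optimum up to a factor of $n$.
4. The rounded program is run repeatedly, as an approximate test inside a geometric search, to reduce this factor to a constant.

This pattern comes from the restricted shortest path problem [4], [5]. In that setting, Holzmüller [6] simplified the last stage to a linear search over scaling factors, which still runs the dynamic program repeatedly.

In this paper we remove the last stage, merge the first two, and replace the third by a bisection. The key observation is that *a subtree with $s$ links needs a relative precision of only about $1/s$*. Nested subtrees have different sizes, so the errors add up to a harmonic sum. Each subtree keeps a number of solutions proportional to its size, so trying all pairs at every merge takes nearly quadratic time in total. Since the precision is relative, a factor-$n$ estimate of the optimum is enough.

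Several ingredients are known. The depth test in Lemma 1 is that of [1], and the bottleneck estimate is that of [1], [5]. Our bisection adapts the folklore method for selecting from several sorted arrays. Keeping one solution per geometric cost class is the classical trimming technique [7], applied in [8] to trees with a precision set by the height. Precisions that vary with the level of a recursion appear in [9], for paths and one-to-many trees, and in [10], for counting knapsack solutions. The counting of pairs is standard for knapsack problems on trees. Our contribution is the size-dependent precision on an unbalanced tree and the short proof that results.

Section II fixes the model, and Section III proves the main theorem. Section IV treats special cost functions, and Section V closes with some remarks.

## II. Preliminaries

### A. Terminology

We are given a tree $T$ with $n\ge1$ links and arbitrary degrees, and a positive integer $D$. Each link $l$ has a non-increasing cost function $c_l:\{0,\dots,D\}\to\mathbb{Z}_{\ge0}\cup\{\infty\}$.

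A *partition* $\boldsymbol d$ on a subtree assigns a delay $d_l\in\{0,\dots,D\}$ to each of its links. Its *cost* is $\sum_l c_l(d_l)$, and its *peak* is $\max_l c_l(d_l)$. The delay of a path is the sum of the delays of its links. A partition is *$D$-wide* if every path in the subtree has delay at most $D$. On a rooted subtree, its *depth* is the largest delay of a path from the root. We write $\boldsymbol d|_P$ for the restriction of $\boldsymbol d$ to a subtree $P$.

As in [1], arithmetic operations, rounding and evaluations of $c_l$ take unit time. Logarithms in time bounds are taken to be at least 1. We put $H_s=1+\frac12+\dots+\frac1s$ and $H_0=0$.

### B. Problem Definition

*Problem WPQ:* Find a $D$-wide partition on $T$ of minimum cost.

We fix an optimal partition $\boldsymbol d^*$ and denote its cost by $c^*$. If $c^*=\infty$, an algorithm should return FAIL. Otherwise, a $D$-wide partition is *$\epsilon$-cost optimal* if it costs at most $(1+\epsilon)c^*$.

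We assume $0<\epsilon\le1$. This includes the range $1/\epsilon>\log\log n$ of [1] for all $n\ge4$, and a larger $\epsilon$ can always be replaced by 1.

## III. Approximate Solution to Problem WPQ

### A. Foundations

Root $T$ at any node. We cut it recursively into rooted subtrees, called *pieces*, starting with $T$ itself. A piece $P$ with root $u$ and at least two links is split into parts $P_1,P_2$ as follows.

- *Parallel split.* If $u$ has several links in $P$, then $P_1$ is one of them together with everything below it, and $P_2$ is the rest. Both are rooted at $u$.
- *Series split.* If $u$ has only the link $(u,v)$, then $P_1$ is this link, rooted at $u$, and $P_2$ is the rest, rooted at $v$.

After $n-1$ splits only single links remain.

*Lemma 1:* Let a partition on $P$ have depths $h_1,h_2$ on $P_1,P_2$. Its depth is $\max\{h_1,h_2\}$ for a parallel split and $h_1+h_2$ for a series split. It is $D$-wide if and only if both restrictions are $D$-wide and $h_1+h_2\le D$.

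*Proof:* The depth formulas are immediate. The parts share exactly one node, and the largest delay from that node within $P_i$ is $h_i$. Hence the largest delay between a node of $P_1$ and a node of $P_2$ is $h_1+h_2$. Every other path lies within one part. ∎

In particular, we can check in $O(n)$ time whether a partition on $T$ is $D$-wide.

### B. Finding a coarse bound

Let $\beta$ be the least peak of a $D$-wide partition on $T$. Such partitions exist, since all delays may be zero. A cost lies between the peak and $n$ times the peak, so

$$\beta\le c^*\le n\beta. \tag{1}$$

Procedure FIND-PEAK (Fig. 1) keeps an interval $[a_l,b_l]$ of delays for each link. We call a link *open* if $a_l<b_l$.

```
FIND-PEAK:
1  a_l ← 0 and b_l ← D for every link l
2  while some link is open
3     m_l ← ⌊(a_l + b_l)/2⌋ for every link l
4     if m is D-wide
5        record m
6        choose an open link j with largest c_j(m_j);   a_j ← m_j + 1
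7     else
8        choose an open link j with smallest c_j(m_j);  b_j ← m_j
9  record a if it is D-wide
10 return a recorded partition of least peak
```
Fig. 1. Procedure FIND-PEAK

*Lemma 2:* Procedure FIND-PEAK returns a $D$-wide partition of peak $\beta$ in $O(n^2\log D)$ time.

*Proof:* Each iteration takes $O(n)$ time and halves one interval, so there are $O(n\log D)$ iterations.

Let $x_l$ be the least delay with $c_l(x_l)\le\beta$. Thus $c_l(d)\le\beta$ exactly when $d\ge x_l$. The partition $\boldsymbol x$ lies coordinatewise below a $D$-wide partition of peak $\beta$, so it too is $D$-wide and has peak $\beta$.

Suppose that the loop records no partition of peak $\beta$. We show that it then preserves $\boldsymbol a\le\boldsymbol x\le\boldsymbol b$. Under this invariant, every link with $m_i\ne x_i$ is open.

- If $\boldsymbol m$ is $D$-wide, its peak exceeds $\beta$, so $m_i<x_i$ for some $i$. Then $c_j(m_j)\ge c_i(m_i)>\beta$, which gives $x_j>m_j$.
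- If $\boldsymbol m$ is not $D$-wide, then $m_i>x_i$ for some $i$. Then $c_j(m_j)\le c_i(m_i)\le\beta$, which gives $x_j\le m_j$.

The loop therefore ends with $\boldsymbol a=\boldsymbol x$, which Line 9 records. ∎

### C. The algorithm

By (1), the cases $\beta=0$ and $\beta=\infty$ are already solved. Assume that $0<\beta<\infty$, and put $\eta=\epsilon/(4H_n)$. For a partition $\boldsymbol d$ on a piece with $s$ links, define its *weight* and *class* by

$$w(\boldsymbol d)=s+\frac n\beta\,\mathrm{cost}(\boldsymbol d),\qquad \mathrm{class}(\boldsymbol d)=\Big\lfloor\frac s\eta\ln w(\boldsymbol d)\Big\rfloor .$$

Weights are at least 1 and add up over the parts of a split. Two weights in the same class differ by a factor of less than $e^{\eta/s}$. By (1), $w(\boldsymbol d^*)\le n+n^2\le2n^2$.

Algorithm TRIM-WPQ (Fig. 2) keeps a list $K(P)$ of partitions for each piece $P$. By Lemma 1, all of them are $D$-wide.

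```
TRIM-WPQ:
1  x ← FIND-PEAK;  β ← peak of x
2  if β = ∞ return FAIL;  if β = 0 return x
3  for each piece P, in order of increasing size
4     if P is one link, the candidates are the delays 0,…,D
5     else the candidates are the unions of a member of K(P1) and
           a member of K(P2) whose depths sum to at most D
6     discard the candidates of weight above 4n²
7     K(P) ← one candidate of least depth from each non-empty class
8  return the cheapest member of K(T)
```
Fig. 2. Algorithm TRIM-WPQ

*Lemma 3:* For every piece $P$ with $s$ links, some $\boldsymbol d\in K(P)$ is no deeper than $\boldsymbol d^*|_P$ and satisfies $w(\boldsymbol d)\le e^{\eta H_s}\,w(\boldsymbol d^*|_P)$.

*Proof:* We use induction on $s$. We first find a candidate $\boldsymbol y$ that is no deeper than $\boldsymbol d^*|_P$ and satisfies

$$w(\boldsymbol y)\le e^{\eta H_{s-1}}\,w(\boldsymbol d^*|_P). \tag{2}$$

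For $s=1$, take $\boldsymbol y=\boldsymbol d^*|_P$. For $s>1$, take the union of the partitions that the induction provides on $P_1$ and $P_2$. Neither is deeper than $\boldsymbol d^*$ on its part. By Lemma 1, their depths sum to at most $D$, so $\boldsymbol y$ is a candidate, and it is no deeper than $\boldsymbol d^*|_P$. Each part has at most $s-1$ links, so adding the two weight bounds gives (2).

Since $w(\boldsymbol y)\le e^{\epsilon/4}\cdot2n^2\le4n^2$, the candidate $\boldsymbol y$ survives Line 6. The partition kept from its class is no deeper than $\boldsymbol y$ and weighs at most $e^{\eta/s}w(\boldsymbol y)$. The lemma follows from $H_s=H_{s-1}+1/s$. ∎

We apply the lemma to $P=T$. As $e^{\eta H_n}=e^{\epsilon/4}\le1+\epsilon/2$, the returned partition $\boldsymbol d$ satisfies $w(\boldsymbol d)\le(1+\epsilon/2)\,w(\boldsymbol d^*)$. Multiplying by $\beta/n$ gives

$$\beta+\mathrm{cost}(\boldsymbol d)\le(1+\epsilon/2)(\beta+c^*).$$

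Since $\beta\le c^*$, we obtain $\mathrm{cost}(\boldsymbol d)\le(1+\epsilon)c^*$.

**Complexity** Let $q=1+\ln(4n^2)/\eta=O(\epsilon^{-1}\log^2n)$. After Line 6, a piece with $s$ links has at most $sq$ classes.

On a single link the weight is non-increasing in the delay. One binary search per class therefore finds the least surviving delay of that class, for a total of $O(q\log D)$ time per link.

For a larger piece, we store the list in an array indexed by class. Each entry holds a weight, a depth and pointers to its two parts. A split into parts with $s_1$ and $s_2$ links then takes $O(s_1s_2q^2)$ time. Every pair of links is separated by exactly one split, so the products $s_1s_2$ sum to $\binom n2$.

Together with Lemma 2, the total time is $O(n^2q^2+nq\log D+n^2\log D)$. This establishes Theorem 1.

*Theorem 1:* For $0<\epsilon\le1$, Algorithm TRIM-WPQ finds an $\epsilon$-cost optimal solution to Problem WPQ, or correctly returns FAIL, in

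$$O\Big(\big(\tfrac n\epsilon\big)^2\log^4n+\tfrac{n^2}\epsilon\log D\Big)$$

time. In particular, it runs in $O\big(n((n/\epsilon)^2+\log^2D)\big)$ time.

The second bound, which is Theorem 3 of [1], follows from $\log^4n=O(n)$ and $2(n/\epsilon)\log D\le(n/\epsilon)^2+\log^2D$.

**Note** No logarithm needs to be evaluated. In the definition of a class, replace $\ln w$ by $\lambda(w)=k-1+w/2^k$, where $2^k\le w<2^{k+1}$. This function is continuous and has slope at least $1/w$, so weights in one class still differ by a factor of less than $e^{\eta/s}$. Also, $\lambda(1)=0$ and $\lambda(4n^2)=O(\log n)$. The values $k$ and $2^k$ are read from a table of size $4n^2$, indexed by $\lfloor w\rfloor$.

### D. Exact solution and delay approximation

The other two general algorithms of [1] fit the same scheme, although Theorem 1 does not use them.

In Lines 3–8, omit Line 6 and keep the cheapest candidate of each depth. By Lemma 1 and induction, every $D$-wide partition on a piece is matched by a kept one of equal depth and no greater cost. This solves Problem WPQ exactly in $O(nD^2)$ time.

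For delay approximation we scale as in [1]. Let $h$ be the largest number of links on a path, and put $S=\epsilon D/h$. Let an integer $k$ stand for the delay $\min\{D,\lfloor kS\rfloor\}$, and solve exactly with the bound $\lfloor h/\epsilon\rfloor+h$. The choice $k_l=\lceil d_l^*/S\rceil$ meets this bound and costs at most $c^*$. Any choice meeting the bound has path delays at most $S(h/\epsilon+h)=(1+\epsilon)D$. We thus obtain a $(1+\epsilon)D$-wide partition of cost at most $c^*$ in $O(n(h/\epsilon)^2)$ time.

## IV. Special Classes of Cost Functions

### A. Discrete Cost Functions

Suppose that each $c_l$ is a step function with at most $r$ steps, given as a sorted list. Only the first delay of each step is needed, so both of our searches can run over list positions. This replaces $\log D$ by $\log r$ in Theorem 1.

### B. Homogeneous Functions

Now let delays be positive reals, and let $c_l(d)=A_l/d^\theta+C_l$ with $A_l,\theta>0$. We count taking a power as one step, and drop the constants $C_l$. We use the subtree coefficients and the notion of a center from [1]. Instead of locating the center, we try every position for it.

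Put $p=1/(1+\theta)$. For $B_i>0$, the function $\sum_iB_i/y_i^\theta$ is strictly convex on $\{\boldsymbol y>0:\sum_iy_i\le t\}$. Equating partial derivatives shows that its unique minimizer and its minimum are

$$y_i=\frac{t\,B_i^p}{\sum_jB_j^p}\qquad\text{and}\qquad\frac{(\sum_iB_i^p)^{1/p}}{t^\theta}. \tag{3}$$

By induction, the cheapest partition of depth at most $t$ on a rooted tree $P$, with no width constraint, costs $A(P)/t^\theta$. Here $A$ is $A_l$ on a single link, $A$ adds over a parallel split, and $A^p$ adds over a series split. The partition itself is recovered from (3) in linear time.

Deleting a link $l=(u,v)$ leaves trees $U$ and $V$, rooted at $u$ and $v$. An upward traversal gives the coefficient below every link. A downward traversal gives the coefficient above it, by subtracting that link's branch from the total at its upper end. So in $O(n)$ time we know $A(U)$ and $A(V)$ for all links, and $A(T)$ for every choice of root.

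We form the following candidates, each priced in $O(1)$ time.

- For each node, take the cheapest partition of depth at most $D/2$ on $T$ rooted at that node.
- For each link $l$, use (3) to minimize $f(\boldsymbol y)=A(U)/y_u^\theta+A_l/y_l^\theta+A(V)/y_v^\theta$ subject to $y_u+y_l+y_v\le D$. A side without links contributes no term and has its coordinate fixed at 0. Keep the result only if $y_u,y_v\le D/2$.

Every $\boldsymbol y$ in the domain of $f$ with $y_u,y_v\le D/2$ yields a $D$-wide partition of cost $f(\boldsymbol y)$. The node candidates are also $D$-wide.

*Lemma 4:* The cheapest candidate is optimal.

*Proof:* An optimum $\boldsymbol d^*$ exists, since costs are continuous and tend to infinity as a delay tends to zero. View each link as a segment of length $d^*_l$. Every node is within $D/2$ of the midpoint of a longest path, as otherwise there would be a longer path. If this midpoint is a node, its candidate costs at most $c^*$.

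Otherwise the midpoint is interior to a link $l$, and the depths $y_u^*,y_v^*$ of $\boldsymbol d^*$ on $U,V$ are strictly below $D/2$. The point $\boldsymbol y^*=(y_u^*,d^*_l,y_v^*)$ is in the domain of $f$, and $f(\boldsymbol y^*)\le c^*$. All nearby points of the domain yield $D$-wide partitions, so they satisfy $f\ge c^*$. Thus $\boldsymbol y^*$ is a local minimizer of the strictly convex function $f$, and hence its unique minimizer. The candidate of $l$ is therefore kept, and it costs at most $c^*$. ∎

We have proved the following, which is Theorem 5 of [1].

*Theorem 2:* For positive real delays and costs $c_l(d)=A_l/d^\theta+C_l$ with $A_l,\theta>0$, Problem WPQ can be solved exactly with $O(n)$ arithmetic operations and powers.

## V. Discussion

The approximation scheme of [1] follows from a splitting rule, a bisection and one induction. A tight estimate of the optimum is unnecessary, because a loose one enters the running time only through the logarithm of the weight range.

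The dependence on $n$ also drops from cubic to nearly quadratic. This gain is asymptotic: because of the factor $\log^4n$, we claim no speedup on small trees. We leave open whether a nearly linear dependence on $n$ is possible on trees of arbitrary shape.
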